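# Limits to the characterization of generalized invexity

Claude

*Autonomous unpublished manuscript*

**Abstract** For Lipschitz problems with cone-constraints, it is asked how far invexity can be described by multipliers, without the scale function. In a reflexive space there is an exact multiplier condition. In every nonreflexive separable Banach space, the invex problems form a $\Pi^1_2$-complete set. Hence no Borel condition, with quantifiers $\forall$ or $\exists\forall$ over standard Borel spaces, is equivalent to invexity there. This happens already for problems whose Wolfe and Lagrangian duals coincide, and which have either one linear constraint, or quadratic data and a constraint in $C[0,1]$. With finitely many constraints, an invex problem on a separable reflexive space has a scale function of Baire class 2, and the 2 cannot be lowered. In each nonreflexive space, some invex problem has no Borel scale function.

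**Classification:** 90C26, 90C48, 03E15, 46B10.

**Key Words:** Invex, scale function, Lipschitz, Wolfe dual, Lagrangian dual, reflexive space, projective set, Baire class.

## 1. Introduction

A constrained minimization problem is *invex* when, for each pair of points, a certain system of inequalities has a solution $\eta$, the *scale function*. Since $\eta$ is seldom at hand, equivalent conditions on multipliers have been sought. For one differentiable function, the condition is that stationary points are global minima (Craven and Glover, 1985; Ben-Israel and Mond, 1986). For finitely many, the same is required of each Lagrangian (Craven, 2002; Martínez-Legaz, 2009). Craven (2005) stated an extension to Lipschitz functions and cone-constraints in Banach spaces, concluding that invexity amounts to coincidence of the Wolfe and Lagrangian duals. That argument omits a closure occurring in an alternative theorem. The recent characterization of Rinne, Nikulin and Mäkelä (2025), for Lipschitz functions on $\mathbf R^n$, assumes that a certain cone is closed.

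It is shown here that, among separable spaces, an unconditional multiplier characterization exists in the reflexive spaces and in no others. In a reflexive space, a quantitative form of Craven's condition is exact; this part follows a theorem of Fan (1956). The main result is a lower bound. In any other separable space, the quantifiers "for all points there exists $\eta$" can be neither reduced nor reversed, whatever Borel condition is used (Theorems 4 and 5). One linear constraint is enough for this. So are quadratic data with infinitely many constraints, so that a different subdifferential would not help. Reflexivity also decides how irregular the scale function must be (Theorem 6). For earlier work on continuous or explicit scale functions, see Smart (1996) and Nishioka (2025).

The idea of encoding non-Borel sets in a nonreflexive space comes from Kaufman (1991), for norm-attaining functionals, and Kurka (2008), for Fréchet subdifferentiability. Completeness at the second projective level was used to exclude characterizations, in graph theory, by Todorčević and Vidnyánszky (2021).

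## 2. Formulation

Let $X$ and $Y$ be real Banach spaces, and let $K\ne Y$ be a closed convex cone in $Y$ with an interior point $e$. The dual cone $K^+$ has the weak* compact base $B:=\{b\in K^+: b(e)=1\}$. Let $H:X\to Y$ be locally Lipschitz. For the problem

$$\text{MIN } F(x)\ \text{ subject to }\ -G(x)\in S, \tag{P}$$

with $F$ real valued, take $H:=(F,G)$ and $K:=\mathbf R_+\times S$. Write $f^\circ(p;\eta)$ and $\partial f(p)$ for the directional derivative and subdifferential of Clarke (1983). The function

$$V(x,p,\eta):=\sup_{b\in B}\{(bH)^\circ(p;\eta)-b[H(x)-H(p)]\}$$

is convex and Lipschitz in $\eta$. As in Section 5 of Craven (2005), $H$ is *invex at* $p$ if

$$(\forall x)(\exists\eta)\quad V(x,p,\eta)\le0. \tag{Ix}$$

It is *invex* if this holds at every $p$, and then any choice of solutions $\eta(x,p)$ is a *scale function*. For $K=\mathbf R^m_+$ and $e=(1,\dots,1)$,

$$V(x,p,\eta)=\max_i\{H_i^\circ(p;\eta)-H_i(x)+H_i(p)\}.$$

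For continuously differentiable $H$, the inequality $V\le\varepsilon$ means that $H(x)-H(p)-H'(p)\eta+\varepsilon e\in K$.

Three weaker conditions at $p$ will be used. The first is *almost invex*:

$$(\forall x)(\exists\kappa<\infty)\quad \inf_{\|\eta\|\le\kappa}V(x,p,\eta)\le0. \tag{AIx}$$

Call $(b,\zeta)$ a *multiplier pair* if $b\in K^+$ and $\zeta\in\partial(bH)(p)$. In the other two conditions, $(b_j,\zeta_j)$ runs over all finite families of multiplier pairs:

$$(\forall x)(\exists\kappa<\infty)(\forall (b_j,\zeta_j))\quad \sum b_j[H(p)-H(x)]\le\kappa\,\Big\|\sum\zeta_j\Big\|; \tag{M}$$

$$(\forall (b_j,\zeta_j))\quad \sum\zeta_j=0\ \Rightarrow\ \sum b_jH(\cdot)\ge\sum b_jH(p). \tag{WL}$$

If $V(x,p,\eta)\le\varepsilon$, then $\langle\zeta,\eta\rangle\le b[H(x)-H(p)]+\varepsilon b(e)$ for each multiplier pair. Summing these inequalities shows that

$$\text{(Ix)}\Rightarrow\text{(AIx)}\Rightarrow\text{(M)}\Rightarrow\text{(WL)}.$$

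Integrating them shows that (AIx) also implies the condition, with nonnegative measures, in Theorem 4 of Craven (2005). When (WL) holds everywhere, each feasible point of the Wolfe dual of (P) minimizes its Lagrangian. It is in this sense that the Wolfe and Lagrangian duals *coincide*. The constraint qualification in Section 6 of that paper is

$$0\notin\partial(vG)(p)\quad\text{whenever } 0\ne v\in S^+. \tag{CQ}$$

To prove that no characterization exists, the word must be given a meaning. For separable $X$ and $Y$, let $\mathcal L$ be the space of maps $X\to Y$ which are Lipschitz on bounded sets, and let $(d_k)$ be dense in $X$. The values $H(d_k)$ identify $\mathcal L$ with a Borel subset of $Y^{\mathbf N}$, so $\mathcal L$ is a standard Borel space. A *test* is a condition on $H\in\mathcal L$ of the form

$$(\exists\varphi)(\forall\mu)\quad R(H,\varphi,\mu), \tag{T}$$

where $R$ is a Borel relation, and $\varphi,\mu$ range over standard Borel spaces. Thus $\varphi$ and $\mu$ may list points, elements of $X^*$ and $Y^*$ (with the weak* Borel structure), measures on $B$, and sequences of all these.

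The sets defined by tests form the class $\Sigma^1_2$, and their complements form $\Pi^1_2$. If $\varphi$ is absent, the set is *coanalytic*, and its complement is *analytic*. A $\Pi^1_2$ set is *complete* if each $\Pi^1_2$ subset of $\mathbf R$ is its inverse image under some Borel map. Denote by $\mathcal N$ the space of infinite sequences of positive integers. The following facts are in Kechris (1995, Sections 14, 32, 35 and 37).

- **(D1)** A nonempty analytic subset of $\mathbf R^n$ is a continuous image of $\mathcal N$. Given a Cantor set $\Delta$, each $\Pi^1_2$ subset of $\mathbf R$ has the form $\{a:(\forall\theta\in\Delta)\ (a,\theta)\in A'\}$, with $A'\subset\mathbf R\times\Delta$ analytic.
- **(D2)** These four classes are closed under countable unions, countable intersections and Borel inverse images. The coanalytic sets are closed under $\forall$. The class $\Sigma^1_2$ is closed under $\exists$, and contains the analytic and coanalytic sets. Some $\Pi^1_2$ subset of $\mathbf R$ is not $\Sigma^1_2$.
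- **(D3)** Each uncountable Polish space contains two disjoint coanalytic sets which no Borel set separates.

The quantity $(bH)^\circ(p;\eta)$ is Borel in $(H,b,p,\eta)$, since its defining upper limit may be taken over the points $d_k$ and rational steps. Hence (M) and (WL), at one point or at all points, are tests. The questions to be answered are these. For which spaces is some test equivalent to invexity? And when a scale function exists, how regular can it be made?

The only property of nonreflexive spaces that is needed comes from James (1964).

**Theorem 1 (James)** If a Banach space $Z$ is not reflexive, there are bounded sequences $z_k\in Z$ and $f_n\in Z^*$ with $f_n(z_k)=1$ for $n\le k$, and $f_n(z_k)=0$ for $n>k$.

## 3. Characterizing invex in reflexive spaces

**Theorem 2** If $X$ is reflexive, then (Ix), (AIx) and (M) are equivalent at each point $p$.

**Remark** This is the consistency theorem of Fan (1956), applied to multiplier pairs. It needs no closed-cone assumption.

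**Proof** Assume (M), and fix $x$ and its $\kappa$. The condition $V(x,p,\eta)\le0$ is the system $\langle\zeta,\eta\rangle\le b[H(x)-H(p)]$, indexed by the multiplier pairs. The ball $\|\eta\|\le\kappa$ is weakly compact, so it suffices to solve any $n$ of these inequalities in that ball.

Set $c_j:=b_j[H(x)-H(p)]$. If there is no solution, the compact convex image of the ball under $(\zeta_1,\dots,\zeta_n)$ misses $c-\mathbf R^n_+$. Strict separation gives $\lambda\in\mathbf R^n_+$ with $-\kappa\|\sum\lambda_j\zeta_j\|>\sum\lambda_jc_j$. This contradicts (M) for the pairs $(\lambda_jb_j,\lambda_j\zeta_j)$. ∎

## 4. A construction in nonreflexive spaces

Let $Z$, $z_k$, $f_n$ be as in Theorem 1. Let $f_\infty$ be a weak* cluster point of $(f_n)$, and set $h:=f_1-f_\infty$ and $m_n:=f_n-f_{n+1}$. Then $h(z_k)=m_k(z_k)=1$, and $m_n(z_k)=0$ for $n\ne k$. If all $m_n(w)\ge0$, then $f_n(w)$ decreases to a limit, which must be $f_\infty(w)$. Hence

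$$(\forall n)\ m_n(w)\ge0\quad\Rightarrow\quad\sum_n m_n(w)=h(w). \tag{1}$$

Relabel the pairs $(z_n,m_n)$ as $(z_\sigma,m_\sigma)$, where $\sigma$ runs through all finite sequences of positive integers, including the empty sequence $\emptyset$. Write $\sigma i$ for $\sigma$ followed by $i$, and $\alpha|k$ for the first $k$ terms of $\alpha\in\mathcal N$. Define

$$w_\alpha:=\sum_{k\ge0}2^{-k}z_{\alpha|k},\qquad \rho:=\sup_\alpha\|w_\alpha\|<\infty.$$

Let $\mathcal R$ consist of the countably many functionals

$$0,\qquad -m_\sigma,\qquad 2\sum_{i\le N}m_{\sigma i}-m_\sigma,\qquad 2m_\emptyset-h,$$

each multiplied by a positive constant so as to have norm at most 1.

Now let $\pi:\mathcal N\to\mathbf R^3$ be continuous. With Euclidean distances, put

$$\delta_\sigma(c):=\tfrac12\big(\min\{1,\ \operatorname{dist}(c,\{\pi(\alpha):\alpha\text{ extends }\sigma\})\}\big)^2,$$

$$g(c,t,w):=\max\Big\{t-m_\emptyset(w),\ \sup_{r\in\mathcal R}r(w),\ \sup_\sigma\delta_\sigma(c)\,m_\sigma(w)\Big\}. \tag{2}$$

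Then $g\ge0$, and $g(c,t,0)=0$ for $t\le0$. In $(t,w)\in\mathbf R\times Z$, the function $g$ is sublinear, and Lipschitz uniformly in $c$. Each $\delta_\sigma$ has Lipschitz constant 1 and the $m_\sigma$ are bounded, so $g$ is Lipschitz on bounded sets.

For $w\in Z$, define $\beta(w)\in\mathcal N$ term by term. When the initial part $\sigma$ has been chosen, the next term is the least $i$ with $m_{\sigma i}(w)>0$, or 1 if there is none. The map $\beta$ is Borel.

**Theorem 3** For all $c\in\mathbf R^3$, $\alpha\in\mathcal N$ and $w\in Z$:

- (a) $g(c,1,w_\alpha)\le\frac12|c-\pi(\alpha)|^2$;
- (b) if $g(c,1,w)=0$, then $c=\pi(\beta(w))$.

**Proof** (a) Here $m_\sigma(w_\alpha)$ equals $2^{-k}$ if $\sigma=\alpha|k$, and is zero if $\alpha$ does not extend $\sigma$. Also $h(w_\alpha)=2$. So the first two terms in (2) vanish. The third is at most $\sup_k\delta_{\alpha|k}(c)\le\frac12|c-\pi(\alpha)|^2$.

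(b) From $g(c,1,w)=0$ there follow

$$m_\emptyset(w)\ge1,\qquad m_\sigma(w)\ge0,\qquad 2\sum_i m_{\sigma i}(w)\le m_\sigma(w),\qquad 2m_\emptyset(w)\le h(w).$$

Sum the third inequality over all $\sigma$. By (1), the result is $2[h(w)-m_\emptyset(w)]\le h(w)$, that is, $h(w)\le2m_\emptyset(w)$. In view of the fourth inequality, the third is therefore an equality for every $\sigma$.

So each $\sigma$ with $m_\sigma(w)>0$ has a successor with $m_{\sigma i}(w)>0$. By induction, $m_\sigma(w)>0$ for every initial part $\sigma$ of $\beta(w)$, and then (2) forces $\delta_\sigma(c)=0$. Hence there are $\alpha^k\in\mathcal N$, agreeing with $\beta(w)$ in the first $k$ terms, with $\pi(\alpha^k)\to c$. Continuity gives $c=\pi(\beta(w))$. ∎

## 5. Problems whose Wolfe and Lagrangian duals coincide

**Theorem 4** Let $X$ be any nonreflexive Banach space, and let $E\subset\mathbf R$ be any $\Pi^1_2$ set. Consider the following classes of problems (P) on $X$:

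- (i) problems with one linear inequality constraint;
- (ii) problems with two linear inequality constraints;
- (iii) problems with $F$ linear, $S$ the positive cone of $C[0,1]$, and $G$ the sum of a continuous linear map and a quadratic map in two real variables.

Each class contains a family $H_a$ $(a\in\mathbf R)$, Lipschitz on bounded sets and with $H_a(x)$ continuous in $a$, such that every $H_a$ satisfies (CQ) and (AIx) at every point, and

$$H_a\text{ is invex}\iff a\in E.$$

In (ii) and (iii), moreover, $H_a$ is invex at the single point 0 if and only if $a\in E$.

**Remark** Every $H_a$ satisfies (M) and (WL). So the sufficiency assertions in Theorems 4 to 6 of Craven (2005) need a further hypothesis, and Theorem 2 above fails in every nonreflexive space.

**Proof** Let $T$ be the unit circle in $\mathbf R^2$, with points $\theta(y):=(\cos y,\sin y)$. Let $\Delta\subset T$ be a Cantor set in the positive quadrant. Represent $E$ by a set $A'$ as in (D1), and put

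$$A:=A'\cup(\mathbf R\times(T\setminus\Delta)),\qquad A(a):=\{\theta:(a,\theta)\in A\}.$$

Each $A(a)$ is dense in $T$, and $A(a)=T$ exactly when $a\in E$. Choose a continuous $\pi$ with $\pi(\mathcal N)=A$.

For any $k$, the space $X$ is isomorphic to $\mathbf R^k\times Z$ with $Z$ nonreflexive. Construct $g$ from $Z$ and $\pi$. By Theorem 3(a), density and homogeneity, for all $\theta\in T$ and $t\in\mathbf R$,

$$\inf_{\|w\|\le\rho|t|}g((a,\theta),t,w)=0,\quad\text{and the infimum is attained if }\theta\in A(a). \tag{3}$$

Two estimates are needed for a locally Lipschitz function $f(y,z)$ which is sublinear in $z$:

$$f^\circ((y,z);(0,z''-z))\le f(y,z'')-f(y,z), \tag{4}$$

$$f^\circ((y,0);(\eta_y,\eta_z))\ge f(y,\eta_z). \tag{5}$$

For (4), convexity bounds each difference quotient with step $\tau\le1$ by the quotient with step 1, which is continuous in the base point. For (5), the quotient at the base point $(y,0)$ equals $f(y+\tau\eta_y,\eta_z)$.

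*Class (i).* On $\mathbf R\times\mathbf R\times Z$, define

$$F_a(y,t,w):=g((a,\theta(y)),t,w)-t,\qquad G(y,t,w):=t.$$

Given $p=(y,t,w)$ and $x=(y',t',w')$, take $\eta=(0,t'-t,w''-w)$. From (4) and $F_a(x)\ge-t'$,

$$V(x,p,\eta)\le g((a,\theta(y)),t',w'').$$

Choosing $w''$ by (3) proves (AIx) for every $a$, and (Ix) when $A(a)=T$.

Conversely, let $H_a$ be invex. Fix $x_0=(y_0,1,w_\alpha)$, where $\pi(\alpha)=(a,\theta(y_0))$, so that $H_a(x_0)=(-1,1)$. Let $p=(y,0,0)$, so that $H_a(p)=0$. By (5), any solution $\eta=(\eta_y,\eta_t,\eta_w)$ for this pair satisfies

$$\eta_t\le1,\qquad 0\le g((a,\theta(y)),\eta_t,\eta_w)\le\eta_t-1.$$

So $\eta_t=1$, and Theorem 3(b) gives

$$(a,\theta(y))=\pi(\beta(\eta_w)). \tag{6}$$

Since $y$ is arbitrary, $A(a)=T$.

*An auxiliary function.* For $u\in\mathbf R^2$ and $w\in Z$, define

$$\Psi_a(u,w):=\sup_{\theta\in T}\{\langle\theta,u\rangle+g((a,\theta),|u|,w)\}\ \ge|u|.$$

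Write $|u|=\sup_{\theta'\in T}\langle\theta',u\rangle$, and restrict $\theta,\theta'$ to a countable dense set. Then (2) exhibits $\Psi_a$ as the supremum of a bounded sequence of linear functionals $L_{a,n}$ $(n\ge5)$, which are Lipschitz in $a$ uniformly in $n$. In particular, $\Psi_a$ is sublinear and Lipschitz.

If $(a,u)=\pi(\alpha)$, then $\Psi_a(u,w_\alpha)=1$, by Theorem 3(a) and the identity $\langle\theta,u\rangle+\frac12|\theta-u|^2=1$ on $T$. Density and homogeneity now give, for all $u\in\mathbf R^2$,

$$\inf_{\|w\|\le\rho|u|}\Psi_a(u,w)=|u|,\quad\text{and the infimum is attained if }A(a)=T. \tag{7}$$

Taking $\theta=u$ in the supremum, and using Theorem 3(b),

$$u\in T,\ \ \Psi_a(u,w)\le1\quad\Rightarrow\quad(a,u)=\pi(\beta(w))\in A. \tag{8}$$

*Class (ii).* On $\mathbf R\times\mathbf R^2\times Z$, define

$$F_a(y,u,w):=\Psi_a(u,w)\cos^2y+|u|\sin^2y,\qquad G(y,u,w):=-u.$$

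Given $p=(y,u,w)$ and $x=(y',u',w')$, take $\eta=(0,u'-u,w''-w)$. By (4) and $F_a(x)\ge|u'|$, there follows $V(x,p,\eta)\le\Psi_a(u',w'')-|u'|$. So (7) proves (AIx) for every $a$, and (Ix) when $A(a)=T$.

Conversely, let $H_a$ be invex at 0. For $\theta\in\Delta$ take $x=(y_1,\theta,0)$, where $\cos y_1=0$. By (5), a solution $\eta$ has $\eta_u\ge\theta$ componentwise, and $|\eta_u|\le\Psi_a(\eta_u,\eta_w)\le1$. Since $\theta$ is a unit vector in the positive quadrant, $\eta_u=\theta$. Then (8) gives $\theta\in A(a)$. Hence $A(a)=T$.

*Class (iii).* Write $x=(t,\xi,u,w)\in\mathbf R\times\mathbf R^2\times\mathbf R^2\times Z$. Let $q(\xi):=(\xi_1^2-\xi_2^2,\,2\xi_1\xi_2)$, so that $|q(\xi)|=|\xi|^2$. For $n\le4$, let $(L_{a,n},Q_n)$ be the four pairs $\pm(u_i,q_i(\xi))$, $i=1,2$. For $n\ge5$, let $Q_n(\xi):=|\xi|^2$. Define $F(x):=t$, and define $G_a(x)\in C[0,1]$ by

$$G_a(x)(1/n):=\frac{L_{a,n}(u,w)+Q_n(\xi)}{n}-t,\qquad G_a(x)(0):=-t,$$

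with linear interpolation between these points.

Given $p$ and $x$, let $\omega$ be the $\xi$-component of $x-p$, and write $\eta=x-p+\nu$. Suppose that either $\nu_\xi=0$ or $p=0$. Then $H_a(x)-H_a(p)-H_a'(p)\eta$ has first component $-\nu_t$, and its second component takes at $1/n$ the value

$$\frac{Q_n(\omega)-L_{a,n}(\nu_u,\nu_w)}{n}+\nu_t. \tag{9}$$

The choice $\nu=(0,0,q(\omega),w'')$ therefore gives $V(x,p,\eta)\le\Psi_a(q(\omega),w'')-|q(\omega)|$. Again (7) proves (AIx) for every $a$, and (Ix) when $A(a)=T$.

Conversely, let $H_a$ be invex at 0. Take $x=(0,\theta(y/2),0,0)$, so that $q(\omega)=\theta(y)$ and $\nu_w=\eta_w$. A solution has $\nu_t\le0$, and makes (9) nonnegative. Hence $L_{a,n}(\nu_u,\nu_w)\le Q_n(\omega)$ for all $n$. The first four of these inequalities give $\nu_u=\theta(y)$, and the others give $\Psi_a(\theta(y),\eta_w)\le1$. By (8), equation (6) holds for every $y$, so $A(a)=T$.

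Finally, (CQ) is immediate in (i) and (ii). In (iii), the derivative of $vG_a$ with respect to $t$ is $-v(1)$, which is negative for $0\ne v\in S^+$. ∎

## 6. The complexity of invexity

**Theorem 5** Let $X$ and $Y$ be separable. Let $I$ be the set of invex maps in $\mathcal L$, and $I_0$ the set of maps in $\mathcal L$ which are invex at 0.

- (i) $I$ and $I_0$ are $\Pi^1_2$. They are coanalytic if $X$ is reflexive.
- (ii) If $X$ is not reflexive and $K$ is not a half-space, then $I$ is $\Pi^1_2$-complete. No test (T) is equivalent to invexity, even among maps which satisfy (AIx), (M) and (WL) everywhere.
- (iii) If $X$ is not reflexive, and $K$ is the positive cone of $\mathbf R^3$ or of $\mathbf R\times C[0,1]$, then the same holds for $I_0$ and invexity at 0. For the latter cone, both $I$ and $I_0$ remain complete when restricted to quadratic maps.

**Proof** (i) The condition $V\le\varepsilon$ is a Borel condition required for all $b\in B$, so it is coanalytic in $(H,x,p,\eta)$. If $X$ is reflexive, Theorem 2 shows that invexity is equivalent to

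$$(\forall x,p)(\exists\kappa\in\mathbf N)(\forall n)(\exists k)\quad\|d_k\|\le\kappa,\ \ V(x,p,d_k)\le1/n.$$

This is coanalytic by (D2).

For general $X$, call $(k_1,\dots,k_n)$ *admissible* for $(H,x,p)$ if

$$V(x,p,d_{k_i})\le1/i\quad(i\le n),\qquad\|d_{k_{i+1}}-d_{k_i}\|\le2^{-i}\quad(i<n).$$

Since $X$ is complete and $V$ is continuous in $\eta$, a solution $\eta$ exists exactly when some infinite sequence has all its initial parts admissible. Thus $H\notin I$ exactly when there exist $x$, $p$ and a set $U$ of finite sequences with two properties:

- no sequence outside $U$ is admissible;
- no infinite sequence has all its initial parts in $U$.

The first property is analytic and the second is coanalytic. So the complement of $I$ is $\Sigma^1_2$. For $I_0$, fix $p=0$ in both arguments.

(ii) Since $K$ is neither $Y$ nor a half-space, the subspace $K\cap(-K)$ has codimension at least 2, and does not contain $e$. Choose a plane through 0 and $e$ which meets this subspace only at 0. The plane meets $K$ in a cone generated by two independent vectors $k_1,k_2$. By Krein's extension theorem (see Peressini, 1967), each linear functional on the plane which is nonnegative on that cone extends to an element of $K^+$. Hence

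$$\{(b(k_1),b(k_2)):b\in K^+\}=\mathbf R^2_+.$$

Take $(F_a,G)$ from Theorem 4(i), and put $\tilde H_a:=F_ak_1+Gk_2$. The functions $b\tilde H_a$, for $b\in K^+$, are exactly the nonnegative combinations of $F_a$ and $G$, and the coefficients are bounded for $b\in B$. So $\tilde H_a$ satisfies (AIx) everywhere, and is invex exactly when $a\in E$. The map $a\mapsto\tilde H_a$ is Borel, which proves completeness.

If a test agreed with invexity on this family, then $E$ would be $\Sigma^1_2$. By (D2), $E$ may be chosen so that it is not.

(iii) Apply the same reasoning directly to the families in Theorem 4(ii) and (iii), noting that the quadratic maps form a Borel subset of $\mathcal L$. ∎

**Remarks** The classes in Theorem 4 cannot be reduced in the following respects.

1. *At least one constraint is needed.* For a single real function, (WL) implies (Ix) in any Banach space. Indeed, if $0\notin\partial F(p)$, some direction has $F^\circ(p;\eta)<0$, and a large multiple of it serves.

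2. *At a single point, two constraints are needed.* Let $K=\mathbf R^2_+$, and let $C$ be the convex cone of those $c\in\mathbf R^2$ for which some $\eta$ has $H_i^\circ(0;\eta)\le c_i$ $(i=1,2)$. Then $c\in\operatorname{int}C$ exactly when some $d_k$ satisfies both inequalities strictly, which is a Borel condition. The boundary of $C$ consists of at most two rays. So $H$ is invex at 0 exactly when there exist $c^1,c^2\in C$, together with their vectors $\eta$, such that
$$(\forall x)\quad H(x)-H(0)\in\operatorname{int}C\cup\mathbf R_+c^1\cup\mathbf R_+c^2.$$
This is a test.

3. *Smooth examples need infinitely many constraints, and degree at least 2.* For finitely many continuously differentiable functions, (WL) implies (Ix) by Farkas' lemma. Affine maps are always invex.

By Fan (1968), a solution $\eta$ for given $x,p$ exists exactly when $(0,-1)$ lies outside the weak* closure of the convex cone generated by the vectors $(\zeta,\,b[H(x)-H(p)])$, for multiplier pairs $(b,\zeta)$. Under the hypotheses of Theorem 5(ii), this closure cannot be replaced by the set of limits of weak* convergent sequences, since that would give a test.

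## 7. Regularity of the scale function

A map has *Baire class 1* if inverse images of open sets are $F_\sigma$. It has *Baire class 2* if it is a pointwise limit of a sequence of such maps.

**Theorem 6**

- (i) If $X$ is separable and reflexive, and $K=\mathbf R^m_+$, then every locally Lipschitz invex map has a scale function of Baire class 2.
- (ii) Some invex problem on $\mathbf R^4$, with locally Lipschitz objective and one linear constraint, has no scale function of Baire class 1.
- (iii) If $X$ is not reflexive, each of the classes (i) and (iii) of Theorem 4 contains an invex problem with no Borel scale function.

**Proof** (i) By Kadec's theorem (see Deville, Godefroy and Zizler, 1993, Chapter II), $X$ has an equivalent strictly convex norm for which weak convergence, together with convergence of norms, implies strong convergence. Use this norm. For $z=(x,p)$, let $\eta^*(z)$ be the unique point of least norm in the nonempty closed convex set $\{\eta:V(z,\eta)\le0\}$.

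Clarke derivatives are upper semicontinuous, so $V(\cdot,d_k)$ is upper semicontinuous. Hence so is

$$N_n(z):=\inf\{\|d_k\|:V(z,d_k)<1/n\}.$$

Also $N_n(z)\le\|\eta^*(z)\|$. For fixed $n$, the sets

$$U_k:=\{z:V(z,d_k)<1/n\}\cap\{z:N_n(z)\ge\|d_k\|-1/n\}$$

cover $X\times X$. Each is the intersection of an open and a closed set, hence both $F_\sigma$ and $G_\delta$. Put $\eta_n(z):=d_k$ for the least $k$ with $z\in U_k$. Then $\eta_n$ has Baire class 1, and

$$V(z,\eta_n(z))<1/n,\qquad\|\eta_n(z)\|\le\|\eta^*(z)\|+1/n.$$

Both $V(z,\cdot)$ and the norm are weakly lower semicontinuous. So every weak cluster point of $(\eta_n(z))$ is a solution of least norm, and equals $\eta^*(z)$. By reflexivity the sequence converges weakly to $\eta^*(z)$. Its norms then converge to $\|\eta^*(z)\|$, so it converges strongly. Thus $\eta^*$ has Baire class 2.

(ii) Choose distinct reals $y_1,y_2,\dots$ so that those with even index, and those with odd index, are each dense. With $[\cdot]^+$ denoting the positive part, define

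$$\psi_j:=[\,s-(-1)^jt-|y-y_j|\,]^+,\qquad\psi:=\sum_j2^{-j}\psi_j,$$

$$F(r,y,s,t):=[r]^+\,\psi(y,s,t),\qquad G(r,y,s,t):=-s.$$

To check invexity, let $p=(r,y,s,t)$, and let $\gamma$ be the $s$-component of $x-p$. Any $\eta$ with $\eta_s=\gamma$ satisfies the inequality for $G$. For $F$, which is nonnegative, there are three cases.

If $r\le0$, then $F(p)=0$, and $\eta=(0,0,\gamma,0)$ has $F^\circ(p;\eta)=0$.

If $r>0$ and $\psi(p)>0$, then $F^\circ(p;(-1,0,0,0))=-\psi(p)<0$. By sublinearity, $\eta=(-N,0,\gamma,0)$ serves for large $N$.

If $r>0$ and $\psi(p)=0$, the density assumption gives $s\pm t\le0$. So each $\psi_j$ with $y_j\ne y$ vanishes near $p$. The weighted sum of these terms has Lipschitz constant tending to 0 on shrinking neighbourhoods of $p$, because its tails have small Lipschitz constants. The same is true of $F-r\psi$ (with $r$ fixed at its value at $p$), since $\psi(p)=0$. Hence $F^\circ(p;\cdot)=0$ if $y$ is not one of the $y_j$, and $\eta=(0,0,\gamma,0)$ serves. If $y=y_j$, then $F^\circ(p;\cdot)=r2^{-j}\psi_j^\circ(p;\cdot)$. In that case $\eta=(0,0,\gamma,(-1)^j\gamma)$ serves, since $\psi_j$ is constant in that direction. So the problem is invex.

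Now take $x_0=(0,0,1,0)$ and $p_y=(1,y,0,0)$. When $y=y_j$, the subdifferential of $\psi_j$ at $p_y$ contains $(0,\pm1,1,-(-1)^j)$, and so contains their mean. The inequalities of (Ix) then require $\eta_s\ge1$ and $\eta_s-(-1)^j\eta_t\le0$. So, for any scale function, $y\mapsto\eta_t(x_0,p_y)$ is at least 1 on one dense set and at most $-1$ on another. It has no point of continuity, and by Baire's theorem it is not of class 1.

(iii) This uses Novikov's classical argument against Borel selections. By (D3), choose disjoint coanalytic sets $C_1,C_2\subset T$ which no Borel set separates. By (D1), there is a continuous $\pi$ which maps $\{\alpha:\alpha_1=1\}$ onto $\{0\}\times(T\setminus C_1)$, and maps the rest of $\mathcal N$ onto $\{0\}\times(T\setminus C_2)$.

Construct the problems of classes (i) and (iii) in Section 5 from this $\pi$, with $a=0$. Since $A(0)=T$, both are invex. Suppose that either has a Borel scale function. Then (6) supplies a Borel map $\chi:T\to\mathcal N$ with $\pi(\chi(\theta))=(0,\theta)$. The Borel set $\{\theta:\chi(\theta)_1=1\}$ contains $C_2$ and misses $C_1$, which is a contradiction. ∎

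**Remark** By (i) and (iii), a separable Banach space is reflexive if and only if every invex problem on it, with locally Lipschitz objective and one linear constraint, has a Borel scale function.

## References

- Ben-Israel, A. and Mond, B., 1986. What is invexity? *Journal of the Australian Mathematical Society, Series B* 28, 1-9.
- Clarke, F. H., 1983. *Optimization and Nonsmooth Analysis*, Wiley, New York.
- Craven, B. D., 2002. Global invexity and duality in mathematical programming, *Asia-Pacific Journal of Operational Research* 19, 169-175.
- Craven, B. D., 2005. Optimization with generalized invexity, *Optimization* 54, 595-603.
- Craven, B. D. and Glover, B. M., 1985. Invex functions and duality, *Journal of the Australian Mathematical Society, Series A* 39, 1-20.
- Deville, R., Godefroy, G. and Zizler, V., 1993. *Smoothness and Renormings in Banach Spaces*, Longman, Harlow.
- Fan, K., 1956. On systems of linear inequalities, *Linear Inequalities and Related Systems*, Annals of Mathematics Studies 38, 99-156.
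- Fan, K., 1968. On infinite systems of linear inequalities, *Journal of Mathematical Analysis and Applications* 21, 475-478.
- James, R. C., 1964. Weak compactness and reflexivity, *Israel Journal of Mathematics* 2, 101-119.
- Kaufman, R., 1991. Topics on analytic sets, *Fundamenta Mathematicae* 139, 215-229.
- Kechris, A. S., 1995. *Classical Descriptive Set Theory*, Springer, New York.
- Kurka, O., 2008. Reflexivity and sets of Fréchet subdifferentiability, *Proceedings of the American Mathematical Society* 136, 4467-4473.
- Martínez-Legaz, J. E., 2009. What is invexity with respect to the same η? *Taiwanese Journal of Mathematics* 13, 753-755.
- Nishioka, A., 2025. Revisiting invex functions: explicit kernel constructions and characterizations, arXiv:2510.05523.
- Peressini, A. L., 1967. *Ordered Topological Vector Spaces*, Harper & Row, New York.
- Rinne, V., Nikulin, Y. and Mäkelä, M. M., 2025. On invex functions with same η in single- and multivalued nonsmooth optimization with Clarke's subdifferential, arXiv:2502.06479.
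- Smart, I., 1996. On the continuity of the kernel of invex functions, *Journal of Mathematical Analysis and Applications* 197, 548-557.
- Todorčević, S. and Vidnyánszky, Z., 2021. A complexity problem for Borel graphs, *Inventiones Mathematicae* 226, 225-249.
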